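\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Communication of Distributed Variance Reduced Methods\\ under Restricted Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed variance reduced methods communicate little when the local losses resemble the global loss. Cen, Zhang, Chi, Chen and Liu measure this resemblance by a restricted smoothness constant $c$, which compares gradients at a point only with gradients at the minimizer. They prove that distributed SVRG converges linearly for a $\sigma$-strongly convex risk if $c<\sigma/4$. We determine the communication complexity under their assumptions for every value of $c$. Let $\kappa$ be the condition number, let $m$ be the number of samples per worker, and put $K=\min\{c/\sigma,\sqrt{\kappa}\}$. We give a method that reaches relative accuracy $\epsilon$ in $O(1+\log(1/\epsilon)/\log(1+1/K))$ rounds, using $O((m+\sqrt{m\kappa})\log(1/\epsilon))$ sample gradients per worker and no extra data. We then show that, in high dimension, every randomized algorithm with local gradient and proximal oracles needs this many rounds, up to an absolute constant. For $c\ge\sigma$ the complexity is therefore $\Theta(\min\{c/\sigma,\sqrt\kappa\}\log(1/\epsilon))$. In particular, the rate $\sqrt{c/\sigma}$, which is attainable under Hessian similarity, is impossible under restricted smoothness.
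\end{abstract}

\section{Introduction}

Large empirical risk minimization problems are often solved by workers that hold disjoint parts of the data and exchange vectors through a parameter server. Two costs matter in such a system: the number of communication rounds, and the number of sample gradients that each worker evaluates. Variance reduction \cite{svrg} lowers the second cost. Similarity between the local losses lowers the first, because it lets a worker take many useful steps on its own.

Similarity is usually expressed by asking that the deviation $f-f_k$ between the global loss $f$ and each local loss $f_k$ be $c$-smooth. This condition is known as distributed smoothness or Hessian similarity. For a $\sigma$-strongly convex $f$ and $c\ge\sigma$, it leads to $\Theta(\sqrt{c/\sigma}\log(1/\epsilon))$ rounds \cite{as,kovalev}.

The main theorem of Cen et al.\ \cite[Theorem 1]{cen} needs less. It uses \emph{distributed restricted smoothness}, in which the Lipschitz inequality for $\nabla(f-f_k)$ is imposed only when one of the two points is the minimizer of $f$. Their example with Huber losses shows that the restricted constant can be much smaller than the standard one. For $c<\sigma/4$ and $\zeta=1-4c/\sigma$, they show that distributed SVRG (D-SVRG) needs $O(\zeta^{-1}\log(1/\epsilon))$ rounds and $O((m+\zeta^{-2}\kappa)\zeta^{-1}\log(1/\epsilon))$ gradients per worker. Their accelerated method, D-MiG, requires the standard condition with $c<\sigma/8$, and its number of rounds grows with $\kappa/m$.

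For large $c$, the bounds known to us under restricted smoothness leave the number of rounds between $\sqrt{c/\sigma}$ and $\min\{c^2/\sigma^2,\sqrt\kappa\}$, up to the factor $\log(1/\epsilon)$. We therefore ask: \emph{how many rounds does restricted smoothness require, and can this number be attained together with an accelerated runtime?}

\subsection{Contributions of This Paper}

We answer both parts of the question in terms of $K=\min\{c/\sigma,\sqrt\kappa\}$.
\begin{itemize}
\item We give a primal--dual variance reduced method, PD-MiG, that converges linearly under the assumptions of \cite[Theorem 1]{cen} with no bound on $c$. It uses $O((1+K)\log(1/\epsilon))$ rounds. Its runtime is $O((m+\sqrt{m\kappa})\log(1/\epsilon))$ whatever the value of $c$. For small $K$, a variant with the same runtime uses only $O(1+\log(1/\epsilon)/\log(1/K))$ rounds. No logarithmic factors are hidden.

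\item We prove a matching lower bound on the number of rounds, for every $c>0$, every $\kappa\ge4$ and every number $n\ge2$ of workers. It covers randomized algorithms with arbitrary messages, arbitrary query points and exact local proximal steps.

\item As a consequence, restricted and standard smoothness have different complexities. At $c=\sigma\sqrt\kappa$, the standard condition gives $O(\kappa^{1/4}\log(1/\epsilon))$ rounds. The restricted condition requires $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds, as many as for unrelated local losses.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rounds and runtime for strongly convex losses, omitting constants and the factor $\log(1/\epsilon)$. ``Restricted'' and ``standard'' refer to the smoothness of $f-f_k$. Rows with an asterisk are proved here; Theorems~\ref{thm:upper} and \ref{thm:lower} sharpen them for $c\ll\sigma$.}
\label{tab}
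\smallskip
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Communication rounds & Runtime & Assumptions\\ \hline\hline
D-SVRG \cite{cen} & $\zeta^{-1}$ & $(m+\zeta^{-2}\kappa)\zeta^{-1}$ & restricted, $c<\sigma/4$\\ \hline
D-MiG \cite{cen} & $1+\sqrt{\kappa/m}$ & $m+\sqrt{m\kappa}$ & standard, $c<\sigma/8$\\ \hline
D-RSVRG \cite{cen} & $\kappa$ & $m\kappa$ & large regularization\\ \hline
Accelerated gradient & $\sqrt\kappa$ & $m\sqrt\kappa$ & none\\ \hline
Gradient sliding \cite{kovalev} & $1+\sqrt{c/\sigma}$ & $m\sqrt\kappa$ & standard\\ \hline
SPPM-GC \cite{rsd} & $1+c^2/\sigma^2$ & exact proximal steps & restricted, $f_k$ strongly convex\\ \hline
PD-MiG* & $1+\min\{c/\sigma,\sqrt\kappa\}$ & $m+\sqrt{m\kappa}$ & restricted\\ \hline
Lower bound* & $\min\{c/\sigma,\sqrt\kappa\}$ & -- & restricted\\ \hline
\end{tabular}
\end{table}

\subsection{Related Work}

Table~\ref{tab} lists the closest results. Under standard similarity, DANE \cite{dane} corrects the local losses by linear terms. Arjevani and Shamir \cite{as} proved the lower bound $\Omega(\sqrt{c/\sigma}\log(1/\epsilon))$ for algorithms obeying a span condition. It was matched up to logarithms in \cite{tian} and up to constants in \cite{kovalev}. See \cite{sdane,scaffold} for later work on local solvers. These upper bounds apply the similarity inequality to pairs of iterates, so they do not cover the restricted condition.

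Under restricted smoothness, the variants of D-SVRG in \cite{cen} relax the threshold to $c<\sigma/2$, and for larger $c$ that paper proposes regularization. A mean-square form of the condition appears in the study of stochastic proximal point methods \cite{rsd}, and is also called star similarity \cite{tmcr}. With exact proximal steps and strongly convex local losses, SPPM-GC \cite{rsd} contracts the expected squared distance to the minimizer by $c^2/(c^2+\sigma^2)$ per iteration. Its number of rounds has the same order as ours for $c\le\sigma$, but grows quadratically in $c/\sigma$. Acceleration is listed as an open direction in \cite{rsd}. On a single machine, a related loss of acceleration occurs when smoothness is replaced by a quadratic upper bound at the minimizer \cite{gtd}.

PD-MiG is assembled from known parts. Its communication step is consensus ADMM \cite{boyd}, analyzed in the ergodic manner of \cite{heyuan}, with multipliers initialized by the DANE correction. Its local step is that of MiG \cite{mig}, which builds on Katyusha \cite{katyusha}. This momentum was combined with ADMM in \cite{asvrg}, with a dual update after every stochastic step. Taking many local steps between dual updates is the idea of communication sliding \cite{llz,loz}. Zhang and Jaillet \cite{zj} obtain round bounds that are linear in a gradient dissimilarity for Lipschitz losses, and our linear dependence on $c$ has the same primal--dual origin. We add an error bound that makes restarts work under restricted smoothness without local strong convexity, and an analysis in which snapshots and communication follow independent schedules.

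Our lower bound uses the alternating chain of \cite{as}, and hides its coordinates in random directions as in \cite{ws,cdhs}. The new element is the hard instance for large $K$, in which the workers hold squared distances to slightly different copies of one cone.

\subsection{Paper Organization}
Section~\ref{sec:setup} fixes the model and the assumptions. Section~\ref{sec:upper} describes PD-MiG and its guarantee, and Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:proofs} derives both theorems from four lemmas, which are proved in the appendices. Section~\ref{sec:conc} concludes.

\section{Problem Setup}\label{sec:setup}

There are $n$ workers and $N=nm$ data points. Worker $k$ holds a set $\cM_k$ of $m$ points, and each point $z$ has a loss $\ell_z:\R^d\to\R$. We minimize
\[
f(x)=\frac1n\sum_{k=1}^nf_k(x),\qquad f_k(x)=\frac1m\sum_{z\in\cM_k}\ell_z(x).
\]
Let $x^*$ be the minimizer and $f^*=f(x^*)$. Given a starting point $\tx^0$, a random point $\hat x$ is \emph{$\epsilon$-optimal} if $\E[f(\hat x)-f^*]\le\epsilon\,(f(\tx^0)-f^*)$. Norms are Euclidean unless marked otherwise.

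\subsection{The Distributed Model}

In one \emph{round}, the workers compute on their own data and send messages to the parameter server (PS), which then broadcasts a reply. The \emph{runtime} is the largest number of sample gradients evaluated by a worker. In our method each message is one vector of $\R^d$, and a worker performs $O(d)$ arithmetic operations per sample gradient.

The lower bound applies to a much larger class of methods.

\begin{definition}\label{def:alg}
An \emph{$(R,Q)$-algorithm} runs for $R\ge1$ rounds and makes at most $Q\ge1$ queries in total. In a query, worker $k$ chooses $x\in\R^d$, $\gamma\ge0$ and $\psi\in\{f_k\}\cup\{\ell_z:z\in\cM_k\}$. It receives $y$, $\psi(y)$ and $\nabla\psi(y)$, where $y$ solves $y+\gamma\nabla\psi(y)=x$. Each query is a measurable function of a shared random seed, all answers given to any worker in earlier rounds, and the worker's own earlier answers in the current round. The output is a measurable function of the seed and all answers.
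\end{definition}

The choice $\gamma=0$ is a gradient query, and $\gamma>0$ is an exact proximal step.

\subsection{Assumptions}

We use the hypotheses of \cite[Theorem 1]{cen}, without the requirement $c<\sigma/4$.

\begin{assumption}[Smoothness]\label{a1}
Every $\nabla\ell_z$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Convexity]\label{a2}
Every $\ell_z$ is convex.
\end{assumption}
\begin{assumption}[Strong Convexity]\label{a3}
The function $f$ is $\sigma$-strongly convex.
\end{assumption}
\begin{assumption}[Distributed Restricted Smoothness]\label{a4}
For some $c>0$, all $k$ and all $x\in\R^d$,
\[
\norm{\nabla(f-f_k)(x)-\nabla(f-f_k)(x^*)}\le c\norm{x-x^*}.
\]
\end{assumption}

The local losses need not be strongly convex. Throughout, $\kappa=L/\sigma$ and $K=\min\{c/\sigma,\sqrt\kappa\}$. The symbols $O$, $\Omega$ and $\Theta$ hide absolute constants only.

\section{Convergence for Every Restricted Smoothness Parameter}\label{sec:upper}

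PD-MiG is given in Alg.~\ref{alg:main} and works in stages. Within a stage, each worker runs one uninterrupted sequence of $J$ stochastic steps (Alg.~\ref{alg:local}). It refreshes its snapshot $w_k$ every $B$ steps and communicates every $H$ steps. Either period may be the longer one, so a round does not force a pass over the local data.

Write $\lceil x\rceil_2$ for the smallest element of $\{1,2,4,\dots\}$ that is at least $x$. The parameters are
\begin{equation}\label{eq:param}
\begin{gathered}
\frac1\theta=\Big\lceil\max\{2,\sqrt{\kappa/m}\}\Big\rceil_2,\qquad \eta=\frac1{3L\theta},\qquad B=\lceil2m\rceil_2,\qquad S=\frac{16}\theta,\qquad J=SB,\\
T=\lceil32K\rceil_2,\qquad H=\frac JT,\qquad \rho=\sigma K,\qquad \alpha=\frac{1-\theta}{17-\theta}\le\frac1{16}.
\end{gathered}
\end{equation}
Since $32m/\theta\le J\le64m/\theta$, $\theta^2\le m/\kappa$ and $1/\theta\le2\max\{1,\sqrt{\kappa/m}\}$, we have
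\begin{equation}\label{eq:J}
32\max\{\kappa\theta,\sqrt{m\kappa}\}\le J\le128\max\{m,\sqrt{m\kappa}\}.
\end{equation}
In particular, $J$ is a power of two and $J\ge32K$, so $H$ is an integer.

\begin{algorithm}[t]
\caption{PD-MiG}\label{alg:main}
\begin{algorithmic}[1]
\FOR{stages $t=0,1,2,\dots$}
\STATE The workers send $\nabla f_k(\tx^t)$, and the PS broadcasts $\nabla f(\tx^t)$.
\STATE Worker $k$ sets $\lambda_k^0=\nabla f_k(\tx^t)-\nabla f(\tx^t)$ and $x_k^0=w_k^0=u^0=\tx^t$.
\FOR{$r=0,\dots,T-1$}
\STATE Worker $k$ sends $u_k^{r+1}=\texttt{LocalUpdate}(k,r,\lambda_k^r,u^r)$.
\STATE The PS broadcasts $u^{r+1}=\frac1n\sum_ku_k^{r+1}$.
\STATE Worker $k$ sets $\lambda_k^{r+1}=\lambda_k^r-\rho(u_k^{r+1}-u^{r+1})$.
\ENDFOR
\STATE All machines set $\tx^{t+1}=\alpha\tx^t+\frac{1-\alpha}T\sum_{r=1}^Tu^r$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\texttt{LocalUpdate}(k,r,\lambda,u)$}\label{alg:local}
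\begin{algorithmic}[1]
\FOR{$s=rH,\dots,(r+1)H-1$}
\STATE Set $j=\lfloor s/B\rfloor$ and $y=(1-\theta)w_k^j+\theta x_k^s$.
\STATE Draw a fresh uniform $z\in\cM_k$ and set $v=\nabla\ell_z(y)-\nabla\ell_z(w_k^j)+\nabla f_k(w_k^j)$.
\STATE Set $x_k^{s+1}=\big(x_k^s-\eta(v-\lambda)+\eta\rho u\big)/(1+\eta\rho)$.
\IF{$s+1=(j+1)B$}
\STATE Set $w_k^{j+1}=(1-\theta)w_k^j+\frac\theta B\sum_{i=jB+1}^{(j+1)B}x_k^i$ and compute $\nabla f_k(w_k^{j+1})$.
\ENDIF
\ENDFOR
\STATE \textbf{return} $\frac1H\sum_{i=rH+1}^{(r+1)H}x_k^i$.
\end{algorithmic}
\end{algorithm}

When $K\le1/160$, we can save rounds by replacing lines 4--9 of Alg.~\ref{alg:main} with an inexact DANE step, which we call a \emph{local stage}. Worker~1 starts from $x=\tx^t$, keeps $\lambda_1^0$ fixed, and repeats the following pass $P=\lceil\log_2(8/K)\rceil$ times. It sets $x_1^0=w_1^0=x$, computes $u_1^1=\texttt{LocalUpdate}(1,0,\lambda_1^0,x)$ with $\rho=0$ and $H=J$, and replaces $x$ by $\alpha x+(1-\alpha)u_1^1$. The final $x$ is broadcast as $\tx^{t+1}$.

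\begin{theorem}[PD-MiG]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a4} hold with any $c>0$.
\begin{enumerate}
\item[(i)] A stage of Alg.~\ref{alg:main} uses at most $2+64K$ rounds, has runtime $O(m+\sqrt{m\kappa})$, and satisfies
\[
\E[f(\tx^{t+1})-f^*]\le\tfrac12\,\E[f(\tx^t)-f^*].
\]
\item[(ii)] If $K\le1/160$, a local stage uses two rounds, has runtime $O((m+\sqrt{m\kappa})\log(1/K))$, and satisfies the same inequality with $K$ in place of $\frac12$.
\end{enumerate}
Consequently, for $\epsilon\le1/2$, an $\epsilon$-optimal point can be found with communication and runtime complexities
\[
O\Big(1+\frac{\log(1/\epsilon)}{\log(1+1/K)}\Big)\qquad\text{and}\qquad O\big((m+\sqrt{m\kappa})\log(1/\epsilon)\big)
\]
simultaneously.
\end{theorem}

Theorem~\ref{thm:upper} improves on \cite[Theorem 1]{cen} even in the range $c<\sigma/4$. The term $\kappa$ in the runtime becomes $\sqrt{m\kappa}$, the factors $\zeta^{-1}$ disappear, and the number of rounds tends to a constant as $c\to0$. Beyond that range, heterogeneity increases the number of rounds but leaves the runtime bound unchanged.

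\begin{remark}
Part (i) uses Assumption~\ref{a4} only through Lemma~\ref{lem:growth}. It therefore holds under the weaker condition $\frac1n\sum_k\norm{\nabla f_k(x)-\nabla f(x)-\nabla f_k(x^*)}^2\le c^2\norm{x-x^*}^2$ of \cite[Assumption 5]{rsd}.
\end{remark}

\section{Restricted Smoothness Does Not Allow Fewer Rounds}\label{sec:lower}

One might hope that more momentum would reduce $c/\sigma$ to $\sqrt{c/\sigma}$, as it does under standard similarity. The next theorem excludes this. Define
\begin{equation}\label{eq:q}
q=\begin{cases}1-128/K,&K\ge256,\\ \min\{K,1\}/200,&K<256.\end{cases}
\end{equation}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n\ge2$, $m\ge1$, $c>0$, $L\ge4\sigma>0$ and $R\ge1$. There is a number $d_*=d_*(n,L,\sigma,c,R)$ with the following property. For every $(R,Q)$-algorithm in dimension $d\ge d_*\log(2Q)$, there is an instance satisfying Assumptions~\ref{a1}--\ref{a4} on which the output $\hat x$ obeys
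\[
\E[f(\hat x)-f^*]\ge\frac{q^{2R+2}}{64}\,\big(f(0)-f^*\big)>0.
\]
In particular, if $\epsilon\le2^{-12}$ and the output is $\epsilon$-optimal from $\tx^0=0$ on every such instance, then
\[
R=\Omega\Big(1+\frac{\log(1/\epsilon)}{\log(1+1/K)}\Big).
\]
\end{theorem}

The two theorems match, and they describe three regimes. For $c\le\sigma$ the optimal number of rounds has order $1+\log(1/\epsilon)/\log(1+\sigma/c)$. For $\sigma\le c\le\sqrt{L\sigma}$ it has order $(c/\sigma)\log(1/\epsilon)$. For $c\ge\sqrt{L\sigma}$ it has order $\sqrt\kappa\log(1/\epsilon)$.

\begin{remark}
The number of queries in Theorem~\ref{thm:lower} may be exponential in $d/d_*$. All losses in the hard instance are $\sigma$-strongly convex, so the bound also holds under the assumptions of SPPM-GC \cite{rsd}. Quadratic losses cannot give this bound, because restricted and standard smoothness coincide for them.
\end{remark}

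\section{Proofs of Main Theorems}\label{sec:proofs}

\subsection{PD-MiG (Theorem~\ref{thm:upper})}

Put $\lambda_k^*=\nabla f_k(x^*)$ and
\[
D(x)=f(x)-f^*,\qquad D_k(x)=f_k(x)-f_k(x^*)-\ip{\lambda_k^*,x-x^*}.
\]
Each $D_k$ is convex, $L$-smooth and nonnegative. Moreover $\sum_k\lambda_k^*=0$, $D=\frac1n\sum_kD_k$ and $D(x)\ge\frac\sigma2\norm{x-x^*}^2$. Assumption~\ref{a4} says that $\norm{\nabla D_k(x)-\nabla D(x)}\le c\norm{x-x^*}$.

The first lemma, proved in Appendix~\ref{app:prelim}, shows that the single constant $\sigma K^2$ controls both the error of the initial multipliers and the cost of disagreement between workers.

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{a1}--\ref{a4}, for all $x$, and for all $x_1,\dots,x_n$ with mean $\bar x$,
\begin{align}
\frac1n\sum_k\norm{\nabla D_k(x)-\nabla D(x)}^2&\le2\sigma K^2D(x),\label{eq:V}\\
\frac12D(\bar x)&\le\frac1n\sum_kD_k(x_k)+\frac{\sigma K^2}n\sum_k\norm{x_k-\bar x}^2.\label{eq:growth}
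\end{align}
\end{lemma}

The second lemma, proved in Appendix~\ref{app:local}, summarizes the $J$ steps of one worker.

\begin{lemma}\label{lem:local}
Let Assumptions~\ref{a1}--\ref{a3} hold. Take $\theta,\eta,B,S,J,\alpha$ from \eqref{eq:param}, any $\rho\ge0$, and any positive integers $T,H$ with $TH=J$. Suppose worker $k$ starts from $x_k^0=w_k^0=x^0$ and computes $u_k^{r+1}=\texttt{LocalUpdate}(k,r,\lambda_k^r,u^r)$ for $r=0,\dots,T-1$, where $(\lambda_k^r,u^r)$ is determined by the samples drawn before call $r$. Then $\hat x_k=\alpha x^0+\frac{1-\alpha}T\sum_{r=1}^Tu_k^r$ satisfies
\[
\E D_k(\hat x_k)\le\alpha D_k(x^0)+\frac{3\sigma}{64}\norm{x^0-x^*}^2+\frac{1-\alpha}T\sum_{r=0}^{T-1}\E\,I_k^r,
\]
where $I_k^r=\ip{\lambda_k^r-\lambda_k^*-\rho(u_k^{r+1}-u^r),\,u_k^{r+1}-x^*}$.
\end{lemma}

In what follows, condition on $\tx^t$ and write $\Delta=D(\tx^t)$, so that $\norm{\tx^t-x^*}^2\le2\Delta/\sigma$.

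\paragraph{Part (i).}
Let $\cE_r=\frac1n\sum_k\norm{\lambda_k^r-\lambda_k^*}^2$. Since $\lambda_k^0-\lambda_k^*=\nabla D_k(\tx^t)-\nabla D(\tx^t)$, inequality \eqref{eq:V} gives $\cE_0\le2\sigma K^2\Delta$. By the multiplier update,
\[
I_k^r=\Big\langle(\lambda_k^{r+1}-\lambda_k^*)+\rho(u^r-u^{r+1}),\ \frac{\lambda_k^r-\lambda_k^{r+1}}\rho+(u^{r+1}-x^*)\Big\rangle.
\]
By induction $\sum_k\lambda_k^r=0$ for every $r$, so the two mixed products vanish when we average over $k$. Applying $\ip{a-b,b}\le\frac12(\norm a^2-\norm b^2)$ to the other two products gives
\[
\frac1n\sum_kI_k^r\le\frac{\cE_r-\cE_{r+1}}{2\rho}+\frac\rho2\big(\norm{u^r-x^*}^2-\norm{u^{r+1}-x^*}^2\big).
\]
We sum this over $r$ and insert it into the average of Lemma~\ref{lem:local} over $k$. With $\rho=\sigma K$, we obtain
\begin{equation}\label{eq:gap}
\frac1n\sum_k\E D_k(\hat x_k)\le\Big(\frac1{16}+\frac3{32}+\frac KT\Big)\Delta+(1-\alpha)\frac{\cE_0-\E\,\cE_T}{2\rho T}.
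\end{equation}

The mean of the points $\hat x_k$ is $\tx^{t+1}$. Summing the multiplier updates shows that
\[
\hat x_k-\tx^{t+1}=(1-\alpha)\frac{\lambda_k^0-\lambda_k^T}{\rho T}.
\]
As $T\ge4K$, it follows that
\begin{equation}\label{eq:dis}
\frac{\sigma K^2}n\sum_k\norm{\hat x_k-\tx^{t+1}}^2\le(1-\alpha)\frac{2\sigma K^2(\cE_0+\cE_T)}{\rho^2T^2}\le(1-\alpha)\frac{\cE_0+\cE_T}{2\rho T}.
\end{equation}
Add the expectation of \eqref{eq:dis} to \eqref{eq:gap}. The terms in $\cE_T$ cancel, and \eqref{eq:growth} gives
\[
\frac12\E D(\tx^{t+1})\le\Big(\frac5{32}+\frac KT\Big)\Delta+\frac{\cE_0}{\rho T}\le\Big(\frac5{32}+\frac{3K}T\Big)\Delta\le\frac\Delta4,
\]
because $T\ge32K$. The stage uses $T+1\le2+64K$ rounds. Each worker evaluates at most $2J+(S+1)m\le3J$ sample gradients, and \eqref{eq:J} bounds $J$.

\paragraph{Part (ii).}
Here $K=c/\sigma$. Integrating Assumption~\ref{a4} along the segment from $x^*$ to $x$ gives $|D_1(x)-D(x)|\le\frac c2\norm{x-x^*}^2\le KD(x)$. Hence
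\[
\tfrac12D\le D_1\le2D\qquad\text{and}\qquad\norm{x-x^*}^2\le4D_1(x)/\sigma.
\]
Let $e=\lambda_1^0-\lambda_1^*$. Then $\norm e^2\le c^2\norm{\tx^t-x^*}^2\le2\sigma K^2\Delta$.

Consider one pass, from $x$ to $\hat x=\alpha x+(1-\alpha)u_1^1$, and condition on $x$. Lemma~\ref{lem:local} with $\rho=0$ and $T=1$ yields
\[
\E D_1(\hat x)\le\Big(\frac1{16}+\frac3{16}\Big)D_1(x)+\E\ip{e,\hat x-x^*}-\alpha\ip{e,x-x^*}.
\]
For every $y$, Young's inequality gives
\[
|\ip{e,y-x^*}|\le\frac\sigma{32}\norm{y-x^*}^2+\frac8\sigma\norm e^2\le\frac18D_1(y)+\frac8\sigma\norm e^2.
\]
Therefore $\frac78\E D_1(\hat x)\le\frac{33}{128}D_1(x)+\frac{17}{2\sigma}\norm e^2$, and so $\E D_1(\hat x)\le\frac12D_1(x)+20K^2\Delta$. After $P$ passes,
\[
\E D(\tx^{t+1})\le2\,\E D_1(\tx^{t+1})\le(4\cdot2^{-P}+80K^2)\Delta\le K\Delta.
\]
Each pass costs at most $3J$ sample gradients and needs no communication.

\paragraph{Total cost.}
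If $K>1/160$, run $\lceil\log_2(1/\epsilon)\rceil$ stages of Alg.~\ref{alg:main}. The claim follows from $1+K\le161K\le161/\log(1+1/K)$.

If $K\le1/160$, put $K'=\max\{K,\min\{\epsilon,1/160\}\}$. Assumption~\ref{a4} also holds with the constant $\sigma K'$, and we run $\lceil\log(1/\epsilon)/\log(1/K')\rceil$ local stages with that constant. If $K'>K$, this is a single stage. If $K'=K$, the round bound follows from $\log(1/K)\ge\frac12\log(1+1/K)$. In both cases the number of passes is $O(\log(1/\epsilon)+\log(1/K'))=O(\log(1/\epsilon))$. \qed

\subsection{The Lower Bound (Theorem~\ref{thm:lower})}

Choose an integer $p\ge R+2$ with $q^{2(p-R-1)}\le1/2$, and let $a=(1,q,\dots,q^{p-1})\in\R^p$. Let $P_t$ be the projection of $\R^p$ that keeps the first $t$ coordinates and sets the others to zero. The core of the proof is the following construction, given in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
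Under the hypotheses of Theorem~\ref{thm:lower}, there are functions $\phi_1,\dots,\phi_n:\R^p\to\R$ with these properties.
\begin{enumerate}
\item[(C1)] Each $\phi_k$ is convex and $(L-3\sigma)$-smooth.
\item[(C2)] Each $\phi_k$ is affine near $a$, and $\frac1n\sum_k\nabla\phi_k(a)=-2\sigma a$.
\item[(C3)] $\norm{\nabla(\phi_k-\phi_l)(\xi)-\nabla(\phi_k-\phi_l)(a)}\le\frac c2\norm{\xi-a}$ for all $k,l$ and $\xi$.
\item[(C4)] For all $k$ and $1\le r<p$ there is $t=t(k,r)\in\{r,r+1\}$ such that $\phi_k(P_t\xi)\le\phi_k(\xi)$ for all $\xi$.
\item[(C5)] $\frac1n\sum_k(\phi_k(0)-\phi_k(a))\le4\sigma\norm a^2$.
\end{enumerate}
\end{lemma}

Property (C4) will keep worker $k$ from passing coordinate $t(k,r)$ in round $r$. To use it against arbitrary algorithms, we make the functions insensitive to small later coordinates. Let $\mathcal B\subset\R^d$ be the closed ball of radius $\norm a+1$ about the origin, and put
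\[
\chi(x)=\sqrt{1+\dist^2(x,\mathcal B)},\qquad\Phi_k(\xi,s)=\min_{\norm e_\infty\le s}\phi_k(\xi-e).
\]
Note that $\norm x\le(\norm a+2)\chi(x)$. For $\tau>0$ and a matrix $U\in\R^{d\times p}$ with orthonormal columns $U_1,\dots,U_p$, define
\[
f_k(x)=\sigma\norm x^2+\Phi_k\big(U^\top x,\tau\chi(x)\big),\qquad f_k^{[t]}(x)=\sigma\norm x^2+\Phi_k\big(P_tU^\top x,\tau\chi(x)\big).
\]
All $m$ sample losses of worker $k$ are taken equal to $f_k$. The function $f_k^{[t]}$ depends on $U$ only through $U_1,\dots,U_t$. The next lemma is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
There is $\tau>0$, independent of $d$ and $U$, for which the following hold.
\begin{enumerate}
\item[(a)] All $f_k$ and $f_k^{[t]}$ are $L$-smooth and $\sigma$-strongly convex.
\item[(b)] We have $x^*=Ua$ and $f(0)-f^*\le4\sigma\norm a^2$, and Assumption~\ref{a4} holds.
\item[(c)] If $t=t(k,r)$ and $|\ip{U_j,y}|<\tau\chi(y)$ for all $j>t$, then $f_k=f_k^{[t]}$ in a neighborhood of $y$.
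\end{enumerate}
\end{lemma}

Let $d_0=\lceil2(\norm a+2)^2\tau^{-2}\log(8pQ)\rceil$, and choose $d_*$ so that $d\ge d_*\log(2Q)$ implies $d\ge pd_0$. Fix $p$ disjoint blocks of $d_0$ coordinates. Let $U_j$ be supported on block $j$, with uniform entries $\pm d_0^{-1/2}$ that are independent of each other and of the seed. If $y$ is independent of $U_j$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\big(|\ip{U_j,y}|\ge\tau\chi(y)\big)\le2\exp\Big(-\frac{d_0\tau^2}{2(\norm a+2)^2}\Big)\le\frac1{4pQ}.
\end{equation}

Consider an auxiliary run with the same seed, in which the queries of worker $k$ in round $r$ are answered using $f_k^{[t(k,r)]}$. By induction, all answers before round $r$ are functions of the seed and $U_1,\dots,U_r$. Hence every point $y$ returned to worker $k$ in round $r$ is a function of the seed and $U_1,\dots,U_{t(k,r)}$.

By \eqref{eq:hoeff} and a union bound, with probability at least $3/4$ all these points satisfy the hypothesis of Lemma~\ref{lem:hide}(c). On this event $f_k$ and $f_k^{[t(k,r)]}$ have the same value and gradient at each returned point $y$. So $y$ is also the unique solution of $y+\gamma\nabla f_k(y)=x$ for the query $(x,\gamma)$, and the answer is the true one. By induction over the queries, the auxiliary run and the true run coincide on this event.

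The output $\hat x'$ of the auxiliary run is a function of the seed and $U_1,\dots,U_{R+1}$. The vector $v=\sum_{j>R+1}a_jU_j$ is symmetric and independent of $\hat x'$, so $\ip{\hat x',v}\le0$ with probability at least $1/2$. In that case $\ip{x^*-\hat x',v}\ge\norm v^2$, and the Cauchy--Schwarz inequality gives
\[
\norm{\hat x'-x^*}^2\ge\norm v^2=\frac{q^{2R+2}-q^{2p}}{1-q^{2p}}\norm a^2\ge\frac12q^{2R+2}\norm a^2.
\]
With probability at least $1/4$ both events occur, and then
\[
f(\hat x)-f^*\ge\frac\sigma4q^{2R+2}\norm a^2\ge\frac{q^{2R+2}}{16}\big(f(0)-f^*\big).
\]
Thus for some fixed $U$ this inequality has probability at least $1/4$ over the seed. Since $x^*\neq0$, the first claim follows.

If the output is $\epsilon$-optimal and $\epsilon\le2^{-12}$, then $q^{4R}\le q^{2R+2}\le64\epsilon\le\sqrt\epsilon$. Hence $R\ge\log(1/\epsilon)/(8\log(1/q))$. In both cases of \eqref{eq:q} we have $\log(1/q)=O(\log(1+1/K))$. Together with $R\ge1$, this proves the second claim. \qed

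\section{Conclusions}\label{sec:conc}

Under distributed restricted smoothness, the number of rounds needed for strongly convex empirical risk minimization in high dimension is determined, up to absolute constants, by $\epsilon$ and $\min\{c/\sigma,\sqrt\kappa\}$. A variance reduced method attains this number with the runtime of an accelerated method on the data of one worker. We do not claim that this runtime is optimal when there are many workers, since mini-batch methods \cite{katyusha} can share more of the computation at the price of order $\sqrt\kappa$ rounds. Finding the least runtime compatible with the optimal number of rounds remains open, as does adapting to an unknown $c$.

\appendix

\section{Preliminaries}\label{app:prelim}

We use three standard facts of convex analysis. First, a convex $L$-smooth function $h$ satisfies
\begin{equation}\label{eq:coco}
\norm{\nabla h(x)-\nabla h(y)}^2\le2L\big(h(x)-h(y)-\ip{\nabla h(y),x-y}\big).
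\end{equation}
Second, its Fenchel conjugate $h^*$ is $(1/L)$-strongly convex. Third, if $\Pi$ is the projection onto a nonempty closed convex set, then half the squared distance to that set is convex and has the $1$-Lipschitz gradient $x-\Pi(x)$.

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
By Assumptions~\ref{a3} and \ref{a4}, the left side of \eqref{eq:V} is at most $c^2\norm{x-x^*}^2\le2(c^2/\sigma)D(x)$. It is a variance, so it is also at most $\frac1n\sum_k\norm{\nabla D_k(x)}^2$, which is at most $2LD(x)$ by \eqref{eq:coco}. Since $\sigma K^2=\min\{c^2/\sigma,L\}$, this proves \eqref{eq:V}.

Let $e=(\frac1n\sum_k\norm{x_k-\bar x}^2)^{1/2}$. Convexity of $D_k$, the identity $\sum_k(x_k-\bar x)=0$ and \eqref{eq:V} give
\begin{align*}
\frac1n\sum_kD_k(x_k)&\ge D(\bar x)+\frac1n\sum_k\ip{\nabla D_k(\bar x)-\nabla D(\bar x),x_k-\bar x}\\
&\ge D(\bar x)-e\sqrt{2\sigma K^2D(\bar x)}\ \ge\ \frac12D(\bar x)-\sigma K^2e^2.\qedhere
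\end{align*}
\end{proof}

\section{Proof for PD-MiG (Lemma~\ref{lem:local})}\label{app:local}

\paragraph{One step.}
We follow the one-step estimate of \cite{mig}. Fix a step $s$ of call $r$ and condition on the past. Write $x=x_k^s$ and $x^+=x_k^{s+1}$, and let $w$ be the current snapshot. Put $y^+=(1-\theta)w+\theta x^+$, $g=\nabla D_k(y)$ and $\tilde v=v-\lambda_k^*$. Then $\E\tilde v=g$, and \eqref{eq:coco} gives
\begin{equation}\label{eq:var}
\E\norm{\tilde v-g}^2\le\E\norm{\nabla\ell_z(y)-\nabla\ell_z(w)}^2\le2L\big(D_k(w)-D_k(y)-\ip{g,w-y}\big).
\end{equation}
Since $y^+-y=\theta(x^+-x)$, smoothness and Young's inequality give
\[
D_k(y^+)\le D_k(y)+\theta\ip{\tilde v,x^+-x}+\frac{1-\theta}{2L}\norm{\tilde v-g}^2+\frac{L\theta^2}2\Big(1+\frac1{1-\theta}\Big)\norm{x^+-x}^2.
\]
As $\theta\le1/2$, the last coefficient is at most $3L\theta^2/2=\theta/(2\eta)$. Take expectations, and use \eqref{eq:var} together with $(1-\theta)(w-y)=\theta(y-x)$ and $\E\ip{\tilde v,x^*-x}=\ip{g,x^*-x}$. This yields
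\[
\E D_k(y^+)\le(1-\theta)D_k(w)+\theta\big(D_k(y)+\ip{g,x^*-y}\big)+\theta\,\E\Big[\ip{\tilde v,x^+-x^*}+\frac{\norm{x^+-x}^2}{2\eta}\Big].
\]
The middle term is at most $\theta D_k(x^*)=0$ by convexity. The update rule can be written as
\[
\tilde v=\lambda_k^r-\lambda_k^*-\rho(x^+-u^r)-(x^+-x)/\eta.
\]
Set $\nu=(1-\theta)/\theta$ and $\Psi_r(\xi)=\ip{\lambda_k^r-\lambda_k^*-\rho(\xi-u^r),\xi-x^*}$. Substituting for $\tilde v$ and dividing by $\theta$, we obtain
\begin{equation}\label{eq:step}
\E\big[(1+\nu)D_k(y^+)-\nu D_k(w)\big]\le\E\Big[\Psi_r(x^+)+\frac{\norm{x-x^*}^2-\norm{x^+-x^*}^2}{2\eta}\Big].
\end{equation}

\paragraph{Summation.}
Take full expectations in \eqref{eq:step} and average over $s=0,\dots,J-1$. We group the right side by calls and the left side by snapshots.

On the right, $\Psi_r$ is concave. Its mean over the $H$ new iterates of call $r$ is therefore at most $\Psi_r(u_k^{r+1})=I_k^r$. The squared distances telescope, and $1/(2\eta J)=3L\theta/(2J)\le3\sigma/64$ by \eqref{eq:J}. So the averaged right side is at most
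\[
\frac1T\sum_{r=0}^{T-1}\E\,I_k^r+\frac{3\sigma}{64}\norm{x^0-x^*}^2.
\]

On the left, $w_k^{j+1}$ is the mean of the $B$ points $y^+$ formed with the snapshot $w_k^j$. By Jensen's inequality, the averaged left side is at least the expectation of
\begin{equation}\label{eq:left}
\frac1S\sum_{j=1}^S\big[(1+\nu)D_k(w_k^j)-\nu D_k(w_k^{j-1})\big]=\frac1S\Big[\sum_{j=1}^SD_k(w_k^j)+\nu D_k(w_k^S)-\nu D_k(x^0)\Big].
\end{equation}
The point $(1+\nu)w_k^j-\nu w_k^{j-1}$ is the mean of $x_k^{(j-1)B+1},\dots,x_k^{jB}$. Summing over $j$ and using $\alpha=\nu/(S+\nu)$, we get
\[
\sum_{j=1}^Sw_k^j+\nu w_k^S=\nu x^0+\frac SJ\sum_{s=1}^Jx_k^s=(S+\nu)\hat x_k.
\]
A second use of Jensen's inequality shows that \eqref{eq:left} is at least $\big(D_k(\hat x_k)-\alpha D_k(x^0)\big)/(1-\alpha)$. Comparing the two sides and multiplying by $1-\alpha\le1$ proves the lemma. \qed

\section{Proofs for the Lower Bound}

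\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Give type $0$ to $\lfloor n/2\rfloor$ workers and type $1$ to another $\lfloor n/2\rfloor$ workers. If $n$ is odd, one spare worker remains. Let $\omega=\lfloor n/2\rfloor/n\in[1/3,1/2]$. All congruences below are modulo $2$. For (C4) it suffices to show $\phi_k(P_t\xi)\le\phi_k(\xi)$ for every $1\le t\le p$ with $t\equiv i$ if worker $k$ has type $i$, and for every $1\le t\le p$ if it is the spare worker.

\paragraph{Case I: $K\ge256$.}
Put $\delta=32/K\le1/8$, so that $q=1-4\delta$. Let
\[
M=\frac{2\sigma}{\omega\delta^2(3-q^2)},\qquad\text{which satisfies}\qquad M\omega\delta^2\le\sigma,\quad M\le\frac{3\sigma}{\delta^2}.
\]
Let $\cY=\{y\in\R^p:y_1\ge y_2\ge\dots\ge y_p\ge0\}$ be the monotone cone. It contains $a$ in its interior, and $P_t\cY\subset\cY$ for all $t$.

For a worker $k$ of type $i$, let $\Gamma_k$ be the diagonal matrix whose $j$th entry is $-\delta$ if $j\equiv i$ and $q\delta$ otherwise. For the spare worker let $\Gamma_k=0$. Put $A_k=I+\Gamma_k$ and $b_k=\Gamma_ka$, and define
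\begin{equation}\label{eq:phi}
\phi_k(\xi)=M\min_{y\in\cY}\Big\{\ip{b_k,y}+\frac12\norm{A_k\xi-y}^2\Big\}.
\end{equation}
Completing the square and using $A_k\xi-b_k=a+A_k(\xi-a)$, we get
\begin{equation}\label{eq:phi2}
\phi_k(\xi)=M\Big[\ip{b_k,A_k\xi}-\frac12\norm{b_k}^2+\frac12\dist^2\big(a+A_k(\xi-a),\cY\big)\Big].
\end{equation}
Let $G$ be the gradient of $\frac12\dist^2(\cdot,\cY)$. It is $1$-Lipschitz and vanishes near $a$, and
\[
\nabla\phi_k(\xi)=MA_kb_k+MA_kG\big(a+A_k(\xi-a)\big).
\]

\emph{(C1).} By \eqref{eq:phi2}, $\phi_k$ is convex. Its smoothness constant is at most
\[
M(1+\delta)^2\le4\sigma/\delta^2=\sigma K^2/256\le L/256\le L-3\sigma.
\]

\emph{(C2).} The distance in \eqref{eq:phi2} vanishes near $a$, so $\phi_k$ is affine there, with gradient $M(\Gamma_k+\Gamma_k^2)a$. In each coordinate one type has the entry $-\delta$ and the other has $q\delta$. Hence
\[
\frac1n\sum_k\nabla\phi_k(a)=M\omega(-\delta+q\delta+\delta^2+q^2\delta^2)\,a=-M\omega\delta^2(3-q^2)\,a=-2\sigma a.
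\]

\emph{(C3).} Write $\xi_k=a+A_k(\xi-a)$. Then $\norm{\xi_k-\xi}\le\delta\norm{\xi-a}$ and $\norm{G(\xi_k)}\le(1+\delta)\norm{\xi-a}$. Therefore
\[
\norm{\nabla\phi_k(\xi)-\nabla\phi_k(a)-MG(\xi)}=M\norm{\Gamma_kG(\xi_k)+G(\xi_k)-G(\xi)}\le M\delta(2+\delta)\norm{\xi-a}.
\]
The constant satisfies $M\delta(2+\delta)\le8\sigma/\delta=\sigma K/4\le c/4$. The vector $MG(\xi)$ is the same for all workers, so the triangle inequality gives (C3).

\emph{(C4).} Let worker $k$ have type $i$ and let $t\equiv i$. For $j=t+1,t+3,\dots$ with $j\le p$ we have $(b_k)_j=q\delta a_j$. If $j<p$, we also have $(b_k)_{j+1}=-\delta a_{j+1}=-q\delta a_j$. With the convention $y_{p+1}=0$, every $y\in\cY$ therefore satisfies
\[
\ip{b_k,y-P_ty}=\sum_{j=t+1,t+3,\dots}q\delta a_j(y_j-y_{j+1})\ge0.
\]
For the spare worker $b_k=0$, so the inequality holds for all $t$. Since $A_k$ is diagonal, $\norm{A_kP_t\xi-P_ty}\le\norm{A_k\xi-y}$. Thus, if $y$ attains the minimum in \eqref{eq:phi} at $\xi$, the feasible point $P_ty$ shows that $\phi_k(P_t\xi)\le\phi_k(\xi)$.

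\emph{(C5).} Taking $y=0$ in \eqref{eq:phi} gives $\phi_k(0)\le0$. By \eqref{eq:phi2},
\[
\phi_k(a)=M\big(\ip{b_k,a}+\tfrac12\norm{b_k}^2\big)\ge M\ip{\Gamma_ka,a}.
\]
The average of the right side over $k$ is $-4M\omega\delta^2\norm a^2\ge-4\sigma\norm a^2$.

\paragraph{Case II: $K<256$.}
Here the chain of \cite{as}, with Huber links in place of quadratic ones, is enough. Let $M=25\sigma q$ and $\beta_j=\frac{2\sigma}\omega\sum_{l>j}a_l$ for $0\le j\le p$. For $1\le j<p$, let
\[
h_j(x)=\min_{y\in\R}\Big\{\beta_j|y|+\frac M2(x-y)^2\Big\}.
\]
This function is convex, $M$-smooth and nonnegative. It vanishes at $0$, and it is affine with slope $\beta_j$ on $[\beta_j/M,\infty)$. A worker of type $i$ receives
\[
\phi_k(\xi)=-\omega\beta_0\xi_1+\sum_{1\le j<p,\ j\not\equiv i}h_j(\xi_j-\xi_{j+1}),
\]
and the spare worker receives $-\omega\beta_0\xi_1$.

The links of one worker involve disjoint pairs of coordinates, so $\phi_k$ is convex and $2M$-smooth. As $q=\min\{K,1\}/200$, we have $2M\le\sigma\le L-3\sigma$ and $4M\le c/2$. This gives (C1) and (C3).

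Since $q\le1/2$, we have $\beta_j\le12\sigma q^j<M(a_j-a_{j+1})$ for $1\le j<p$. So every $\phi_k$ is affine near $a$. The $j$th coordinate of $\frac1n\sum_k\nabla\phi_k(a)$ is $\omega(\beta_j-\beta_{j-1})=-2\sigma a_j$, which gives (C2).

If $t\ge1$ and $t\equiv i$, a worker of type $i$ has no link between coordinates $t$ and $t+1$. Applying $P_t$ then leaves the linear term and the earlier links unchanged, and sets the later links to their minimum value zero. The function of the spare worker does not change. This gives (C4).

Finally, $\phi_k(0)-\phi_k(a)\le\omega\beta_0\le4\sigma\le4\sigma\norm a^2$, which gives (C5). \qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

Let $L_0=L-3\sigma$ and $0<\tau\le1$. The letter $C$ denotes constants that may depend on $p$, $a$, $L$, $\sigma$ and the functions $\phi_k$, but not on $\tau$, $d$ or $U$. We will impose finitely many upper bounds on $\tau$.

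\paragraph{The functions $\Phi_k$.}
For $s\ge0$, the function $\Phi_k(\cdot,s)$ is the infimal convolution of $\phi_k$ with the indicator of a cube. Hence
\[
\Phi_k(\xi,s)=\max_g\big\{\ip{g,\xi}-\phi_k^*(g)-s\norm g_1\big\}.
\]
The objective is $(1/L_0)$-strongly concave, so it has a unique maximizer $g_k(\xi,s)$, and $g_k(\xi,0)=\nabla\phi_k(\xi)$. Let $g=g_k(\xi,s)$ and $g'=g_k(\xi',s')$. Adding the strong concavity inequalities at these two maximizers gives
\[
\frac1{L_0}\norm{g-g'}^2\le\ip{g-g',\xi-\xi'}-(s-s')(\norm g_1-\norm{g'}_1).
\]
Thus $g_k(\cdot,s)$ is monotone, and
\begin{equation}\label{eq:glip}
\norm{g-g'}\le L_0\big(\norm{\xi-\xi'}+\sqrt p\,|s-s'|\big).
\end{equation}
The function $\Phi_k$ is jointly convex, and $(g_k,-\norm{g_k}_1)$ is a continuous selection of its subgradients. So $\Phi_k$ is differentiable for $s>0$, with this gradient.

Writing $\bar g_k(x)=g_k(U^\top x,\tau\chi(x))$, we obtain
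\begin{equation}\label{eq:grad}
\nabla f_k(x)=2\sigma x+U\bar g_k(x)-\tau\norm{\bar g_k(x)}_1\nabla\chi(x).
\end{equation}
By \eqref{eq:glip}, $\chi\ge1$ and $\norm x\le C\chi(x)$, we have
\begin{equation}\label{eq:gbound}
\norm{\bar g_k(x)-\nabla\phi_k(U^\top x)}\le C\tau\chi(x),\qquad\norm{\bar g_k(x)}_1\le C\chi(x).
\end{equation}

\paragraph{Part (a).}
Let $W(x)=x-\Pi_{\mathcal B}(x)$. Then $\nabla\chi=W/\chi$ has norm at most $1$. The identity
\[
\nabla\chi(x)-\nabla\chi(x')=\frac{W(x)-W(x')+(\chi(x')-\chi(x))\nabla\chi(x')}{\chi(x)}
\]
gives $\norm{\nabla\chi(x)-\nabla\chi(x')}\le2\norm{x-x'}/\chi(x)$. By \eqref{eq:glip}, $\bar g_k$ is $C$-Lipschitz. Together with \eqref{eq:gbound}, these facts show that the last term of \eqref{eq:grad} is $C\tau$-Lipschitz. Using \eqref{eq:glip} once more, with $s=\tau\chi(x)$, we get
\[
\nabla f_k(x)-\nabla f_k(x')=2\sigma(x-x')+U\big(g_k(U^\top x,s)-g_k(U^\top x',s)\big)+e,\qquad\norm e\le C\tau\norm{x-x'}.
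\]
The map $g_k(\cdot,s)$ is monotone and $L_0$-Lipschitz. If $C\tau\le\sigma$, it follows that $\nabla f_k$ is $\sigma$-strongly monotone and $L$-Lipschitz. The only property of $U$ used so far is $\norm U\le1$. The same argument with $UP_t$ in place of $U$ therefore covers $f_k^{[t]}$.

\paragraph{Part (b).}
By (C2), there is $r_0\in(0,1]$ such that every $\phi_k$ is affine on the ball of radius $2r_0$ about $a$. Require $\tau\sqrt p\le r_0$. If $\norm{x-Ua}<r_0$, then $\chi(x)=1$ and
\begin{equation}\label{eq:near}
f_k(x)=\sigma\norm x^2+\phi_k(U^\top x)-\tau\norm{\nabla\phi_k(a)}_1.
\end{equation}
With (C2) this gives $\nabla f(Ua)=0$, so $x^*=Ua$.

Consider the residual $e_k(x)=\nabla f_k(x)-2\sigma x-U\nabla\phi_k(U^\top x)$. By \eqref{eq:near}, it vanishes when $\norm{x-x^*}<r_0$. At all other points, $\chi(x)\le1+\norm{x-x^*}\le2\norm{x-x^*}/r_0$. So \eqref{eq:grad} and \eqref{eq:gbound} give $\norm{e_k(x)}\le C\tau\norm{x-x^*}$ for every $x$. By (C3),
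\[
\norm{\nabla(f_l-f_k)(x)-\nabla(f_l-f_k)(x^*)}\le\Big(\frac c2+2C\tau\Big)\norm{x-x^*}.
\]
Requiring $2C\tau\le c/2$ and averaging over $l$ proves Assumption~\ref{a4}.

Finally, $f_k(0)\le\phi_k(0)$. By \eqref{eq:near} and (C5), $f(0)-f^*\le3\sigma\norm a^2+C\tau$. This is at most $4\sigma\norm a^2$ once $C\tau\le\sigma$.

\paragraph{Part (c).}
Let $t=t(k,r)$, and suppose that $|\xi_j|\le s$ for all $j>t$. We claim that
\[
\Phi_k(\xi,s)=\min_{\norm e_\infty\le s}\phi_k\big(P_t(\xi-e)\big).
\]
The left side is at least the right side by (C4). For the reverse inequality, take a minimizer $e$ on the right and replace $e_j$ by $\xi_j$ for all $j>t$. The right side depends on $\xi$ only through $P_t\xi$, and the claim also applies to $P_t\xi$. Hence $\Phi_k(\xi,s)=\Phi_k(P_t\xi,s)$. The strict inequalities in (c) persist for $x$ in a neighborhood of $y$. Taking $\xi=U^\top x$ and $s=\tau\chi(x)$ there gives $f_k(x)=f_k^{[t]}(x)$. \qed

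\end{document}
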